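# THE NUMBER OF QUANTIZATION LEVELS NEEDED FOR SMOOTHLY TERMINATED HARMONIC FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many quantization levels are needed to encode the unit ball with a harmonic frame of redundancy $\lambda$ in dimension $d$, or with one of its zero-terminating projections of order at most $d^{1/4}$. Reconstruction is linear and canonical, but the encoder and the positions of the $m$ levels are arbitrary. The best maximal error is close to one when $m\lambda/\log d$ is small, and close to zero when this ratio is large. For each fixed order, standard sigma-delta encoding of the corresponding terminated frame has a dimension-free error bound if it uses $O(\log d)$ suitably spaced levels. At fixed redundancy, this number is optimal up to a constant factor.

## 1. INTRODUCTION

A digital representation of a signal draws on two resources: the number of coefficients, and the number of values that each coefficient may take. For a frame of $N$ vectors in $\mathbb R^d$, these are measured by the redundancy $\lambda=N/d$ and the size $m$ of the alphabet. Most error bounds for frame quantization describe what happens when $\lambda$ grows. Here we ask how much of each resource is needed when $d$ is large.

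Our starting point is the work of Bodmann, Paulsen and Abdulbaki [BPA07], who project a frame path so that it vanishes to order $K$ at its endpoint. For the harmonic path and any quantizer of accuracy $\epsilon$ that is not overloaded, they bound the error of standard $K$th-order sigma-delta encoding by

$$\epsilon\sqrt d\,(\pi/\lambda)^K. \tag{1.1}$$

For fixed $K$, compensating for the factor $\sqrt d$ by decreasing $\epsilon$ takes on the order of $\sqrt d$ levels. Their setting admits non-uniform quantizers, but the bound does not profit from them. We show that a logarithmic spacing removes the factor $\sqrt d$ with $O(\log d)$ levels, without changing the frame or the algorithm.

Our main result identifies the limit of all such improvements. Let $G_N$ be the harmonic frame, or its zero-terminating projection of order $K\le d^{1/4}$. Let $\mathcal D(G_N,m)$ be the least maximal error on the unit ball for canonical reconstruction, optimized over all alphabets of $m\ge2$ levels and all encoders, causal or not. With absolute constants $c,C>0$, we prove

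$$\mathcal D(G_N,m)\ge 1-d^{-c/m}\qquad\text{if } m\lambda\le c\log d, \tag{1.2}$$

and, for all $m\geq 2$ and $\lambda>1$,

$$\mathcal D(G_N,m)\le C\Big(\frac{\log d}{m\lambda}\Big)^{1/4}. \tag{1.3}$$

Thus the threshold is $m\lambda\asymp\log d$. Well below it, no encoder does appreciably better than discarding the signal. The lower bound extends to Sobolev duals [BLPY10] of the harmonic frame whose order $r$ satisfies $2r+1\le d^{1/4}$.

The quantity $\mathcal D$ is the synthesis distortion studied by Chou and Güntürk [CG16]. Its usual lower bound in $\mathbb R^d$ is the entropy bound $m^{-\lambda}$, which does not depend on $d$. No argument valid for all tight frames can give (1.2), because Kashin representations achieve error $C/m$ at redundancy two in every dimension [LV10]. Krahmer and Ward [KW12] improved the entropy bound for bandlimited signals of large amplitude, and obstructions for lattice-valued coefficients in Banach spaces appear in [CDOSZ08]. For harmonic frames, Krahmer, Saab and Ward [KSW12] obtained root-exponential accuracy with constants depending on $d$. We are not aware of an earlier dimension-dependent lower bound for these frames that allows arbitrary alphabets and encoders.

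The mechanism behind (1.2) goes back to Szegő and Helson: a finitely valued sequence with a spectral gap is determined by a finite piece of its past. Borichev, Sodin and Weiss [BSW17] give an effective version, which depends on the positions of the values. We need a version that tolerates an approximate gap and depends only on the number of values. It comes from an inequality that combines features of Turán's lemma [Naz94] and of the estimate of Borwein and Erdélyi for power series with bounded coefficients [BE97].

For (1.3) we use the filters of Güntürk [Gün03], with a step size that varies from block to block. The new ingredient is a way to return the state variables to zero at the end of each block at exponentially small cost. That step is an existence proof and does not supply a causal algorithm.

Section 2 fixes the notation and treats the standard algorithm. Section 3 proves the inequality for sequences, and Section 4 derives (1.2) from it. Section 5 contains the termination of the state variables and the proof of (1.3).

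## 2. SIGMA-DELTA ENCODING WITH A NON-UNIFORM QUANTIZER

Throughout, $d\ge2$, $N>d$ and $m\ge2$ are integers, and $\lambda=N/d$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Frames and alphabets

The harmonic frame path is
$$f(t)=\sqrt{2/d}\,(\cos2\pi t,\sin2\pi t,\dots,\cos2\pi nt,\sin2\pi nt),\qquad n=\lfloor d/2\rfloor,$$
with an additional entry $1/\sqrt2$ inside the parentheses when $d$ is odd. The samples $F_N=\{f(j/N)\}_{j=1}^N$ form a $\lambda$-tight frame of unit vectors.

**Definition 2.1.** For $0\le K<d$, let $g$ be the orthogonal projection of $f$ onto $\mathcal H_K=\{f(1),\dots,f^{(K-1)}(1)\}^\perp$, where $\mathcal H_0=\mathbb R^d$. The vectors $g_j=g(j/N)$, $1\le j\le N$, form the **$K$th-order zero-terminating projection** $G_N$. Its **distortion** with $m$ levels is
$$\mathcal D(G_N,m)=\inf_{\mathbb A\subset\mathbb R,\ |\mathbb A|\le m}\ \sup_{x\in\mathcal H_K,\ \|x\|\le1}\ \min_{q\in\mathbb A^N}\Big\|x-\frac1\lambda\sum_{j=1}^Nq_jg_j\Big\|.$$

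Clearly $\mathcal D(G_N,m)\le\mathcal D(F_N,m)\le1$.

We identify $\mathbb R^N$ with the $N$-periodic sequences, and write $\|\cdot\|$ for the Euclidean norm over a period. Let $B$ consist of the real sequences whose frequencies $2\pi\nu/N$ satisfy $|\nu|\le d/2$, that is, lie in $[-\pi/\lambda,\pi/\lambda]$.

Put $Tx=(\langle x,f(j/N)\rangle)_j$. Then $\lambda^{-1/2}T$ maps $\mathcal H_K$ isometrically onto a subspace $V\subset B$ of codimension at most $K+1$. With $P_V,P_B$ denoting orthogonal projections, we have for $x\in\mathcal H_K$

$$\Big\|x-\frac1\lambda\sum_jq_jg_j\Big\|=\lambda^{-1/2}\|Tx-P_Vq\|\le\lambda^{-1/2}\|P_B(Tx-q)\|. \tag{2.1}$$

### 2.2. A dimension-free error bound

**Definition 2.2.** Given a scalar quantizer $Q$ and an input $y=Tx$, the **standard $K$th-order algorithm** sets $u_j=0$ for $j\le0$ and
$$\tau_j=y_j-\sum_{n=1}^K(-1)^n\binom Knu_{j-n},\qquad q_j=Q(\tau_j),\qquad u_j=\tau_j-q_j.$$

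This is the algorithm of [BPA07], written in terms of its last state variable. We combine it with a logarithmic quantizer, a classical device in source coding [GN98].

**Theorem 2.3.** *Let $0\le K<d$ and $0<\eta\le2^{-K-1}$. There is a quantizer with at most $C\eta^{-1}\log d$ levels and accuracy $4\eta$ on $[-3,3]$ for which the standard $K$th-order algorithm satisfies*
$$\Big\|x-\frac1\lambda\sum_jq_jg_j\Big\|\le4\eta\,(\pi/\lambda)^K\qquad(x\in\mathcal H_K,\ \|x\|\le1).$$

*Proof.* Take the levels $\pm d^{-1/2}((1+\eta)^n-1)$, $n\ge0$, that lie in $[-3,3]$, and round toward zero. Then $|\tau-Q(\tau)|\le\eta(|\tau|+d^{-1/2})$ for $|\tau|\le3$. Since $\|y\|_\infty\le1$, induction gives $|\tau_j|\le3$ and $|u_j|\le4\eta$. Moreover,
$$\|u\|\le\eta\big(\|y\|+2^K\|u\|+\sqrt\lambda\big),$$
so $\|u\|\le4\eta\sqrt\lambda$. For $K=0$, the claim follows from (2.1).

For $K\ge1$, fix a unit vector $v\in\mathcal H_K$. On $[0,1]$, the function $\varphi=\langle g(\cdot),v\rangle$ is a trigonometric polynomial with $\int_0^1|\varphi^{(K)}|^2\le(\pi d)^{2K}/d$. Its extension by zero to $t>1$ has $K-1$ absolutely continuous derivatives.

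The $K$th forward difference with step $1/N$ is $\Delta^K\varphi(j/N)=N^{-K}\int\varphi^{(K)}b_j$. Here the B-splines $b_j$ are probability densities with $\sum_jb_j\le N$. Jensen's inequality gives
$$\sum_{j=1}^N|\Delta^K\varphi(j/N)|^2\le\lambda(\pi/\lambda)^{2K}.$$
By summation by parts, the inner product of the error with $v$ equals $\pm\lambda^{-1}\sum_ju_j\Delta^K\varphi(j/N)$. The Cauchy–Schwarz inequality finishes the proof. $\square$

Taking $K=0$, and recalling that $\mathcal D\le1$, we obtain

$$\mathcal D(F_N,m)\le C(\log d)/m. \tag{2.2}$$

*Remark 2.4.* The bound (1.1) is [BPA07, Corollary 4.14], with frame-path constant $1/d$ and the variation estimate from the proof of Theorem 4.15 there. The statement of that theorem omits the factor $d$ contributed by this constant. By (1.2), the factor cannot be dropped.

## 3. AN INEQUALITY FOR SEQUENCES WITH FEW BLOCKS

This section shows that a sequence which starts from zero, and passes through few orders of magnitude as it grows, has a substantial low-frequency part.

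**Definition 3.1.** For $0<\alpha<\pi$, a sequence $\varphi\in\ell^1(\mathbb Z)$ is **$\alpha$-bandlimited** if $\sum_j\varphi_je^{-ij\theta}=0$ whenever $\alpha\le|\theta|\le\pi$. For bounded $w$, we set
$$[w]_\alpha=\sup\Big\{\Big|\sum_jw_j\varphi_j\Big|:\ \varphi\text{ is $\alpha$-bandlimited},\ \|\varphi\|_1\le1\Big\}.$$

By the Paley–Wiener theorem and Poisson summation, the samples of an integrable entire function of exponential type at most $\alpha$ are $\alpha$-bandlimited.

We write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and recall that

$$\sum_{n\in\mathbb Z}\operatorname{sinc}^2(\eta n+x)=1/\eta\qquad(0<\eta\le1,\ x\in\mathbb R). \tag{3.1}$$

For $s\in\mathbb R^k$, let $\mathcal V(s)=\prod_{a<b}(s_b-s_a)$.

**Lemma 3.2.** *Let $t_1<\dots<t_k$ be integers and $\Lambda\ge1$. There are distinct $n_1,\dots,n_k\in\Lambda\mathbb Z$ and a real function $\Theta$ with*
$$\|\Theta\|_{L^1}\le C\Lambda k,\qquad\|\Theta\|_{L^{4/3}}\le Ck^{3/4},$$
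*such that for all $s\in\mathbb R^k$,*
$$\left|\frac{\mathcal V(s)}{\mathcal V(t)}\right|\prod_{a,b}\frac{|t_a-n_b-i\Lambda|}{|s_a-n_b-i\Lambda|}\le C^k\exp\Big(\sum_a\int_{t_a}^{s_a}\Theta\Big).$$

*Proof.* We choose the points $n_b$ by a Calderón–Zygmund decomposition. Among the intervals $I=2^p\Lambda[n,n+1)$, with integers $p\ge0$ and $n$, take the maximal ones that contain more than $|I|/(2\Lambda)$ of the points $t_b$. They are disjoint and cover all these points. By maximality, the number $k_I$ of points in $I$ satisfies
$$|I|/(2\Lambda)<k_I\le|I|/\Lambda.$$
We can therefore assign distinct points $n_b\in I\cap\Lambda\mathbb Z$ to the points $t_b\in I$.

Put $\Pi(s,t)=\prod_{a,b}|s_a-t_b+i|$. The identity $\log|x+i|=\int_0^\infty(1-\cos x\xi)e^{-\xi}\,d\xi/\xi$ gives
$$\log\frac{\Pi(s,s)\Pi(t,t)}{\Pi(s,t)^2}=-\int_0^\infty\Big|\sum_a(e^{is_a\xi}-e^{it_a\xi})\Big|^2e^{-\xi}\frac{d\xi}\xi\le0.$$
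We have $\mathcal V(s)^2\le\Pi(s,s)$. Since $\prod_{n\ge1}(1+n^{-2})$ converges, we also have $\Pi(t,t)\le C^k\mathcal V(t)^2$. Hence $|\mathcal V(s)/\mathcal V(t)|\le C^k\Pi(s,t)/\Pi(t,t)$. This is the asserted inequality, with $\Theta=\sum_b\Theta_b$ and
$$\Theta_b(x)=\frac{x-t_b}{(x-t_b)^2+1}-\frac{x-n_b}{(x-n_b)^2+\Lambda^2}.$$

The function $\Theta_b$ is the Hilbert transform of
$$\frac1{(x-t_b)^2+1}-\frac\Lambda{(x-n_b)^2+\Lambda^2}.$$
A sum of any $k'$ of the latter functions is bounded by $C$ and has $L^1$ norm at most $2\pi k'$. The Hilbert transform is bounded on $L^{4/3}$, so the corresponding sum of the $\Theta_b$ has $L^{4/3}$ norm at most $C(k')^{3/4}$.

It remains to bound the $L^1$ norm. By Hölder's inequality, the integral of $|\sum_{t_b\in I}\Theta_b|$ over the tripled interval $3I$ is at most $Ck_I^{3/4}|I|^{1/4}\le C|I|$. Outside $3I$, each term is at most $3|I|/\operatorname{dist}(x,I)^2$ and contributes at most $6$. Finally, $\sum_I|I|\le2\Lambda k$. $\square$

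**Theorem 3.3.** *Let $t_1<\dots<t_k$ be integers, $t_{k+1}=\infty$, and $J_a=\mathbb Z\cap[t_a,t_{a+1})$. Suppose that $w_j=0$ for $j<t_1$, that each $w_{t_a}\ne0$, and that $|w_j|\le A|w_{t_a}|$ for $j\in J_a$. Then*
$$\|w\|_\infty\le e^{C_Ak/\alpha}\,[w]_\alpha\qquad(0<\alpha\le1),$$
*where $C_A$ depends only on $A$.*

The lengths of the blocks and their relative magnitudes are unrestricted. The proof applies a subharmonicity argument of the kind used in [BE97] to a localized Wronskian of the blocks.

*Proof.* In this proof, constants may depend on $A$. Let $\Lambda=6\pi/\alpha$ and take $n_b,\Theta$ from Lemma 3.2.

Choose a nearest integer to each $t_a/\Lambda$, let $\mathcal N$ be the set of these integers, and put $\beta(x)=\sum_{n\in\mathcal N}\operatorname{sinc}^2(x/\Lambda-n)$. Then $\beta(t_a)\ge4/\pi^2$. By (3.1), $0\le\beta\le1$ and $\sum_{j\in\mathbb Z}\beta(j)\le\Lambda k$. Define
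$$E(x)=\frac{\beta(x)\sin(\pi x/\Lambda-i\pi)}{\prod_b(x-n_b-i\Lambda)},\qquad\Phi(s)=\frac{\mathcal V(s)}{\mathcal V(t)}\prod_a\frac{E(s_a)}{E(t_a)}.$$
The sine cancels the poles, so $E$ is entire of type at most $\alpha/2$. Thus $\Phi$ is antisymmetric on $\mathbb Z^k$ and $\alpha/2$-bandlimited in each variable. On the real line the sine has modulus between $\sinh\pi$ and $\cosh\pi$, so

$$|\Phi(s)|\le C^k\prod_a\beta(s_a)\,\exp\Big(\sum_a\int_{t_a}^{s_a}\Theta\Big). \tag{3.2}$$

Fix $b$ for which $|w_{t_b}|$ is largest. Let $\Omega=J_1\times\dots\times J_k$, and let $\Omega'$ be this product with $J_b$ replaced by $\mathbb Z$. For $s\in\Omega'$ the intervals $[t_a,s_a]$, $a\ne b$, are disjoint, so the exponent in (3.2) is at most $2\|\Theta\|_{L^1}$. Using $x\le e^x$ for the sums over the blocks, we obtain

$$\sum_{s\in\Omega'}|\Phi(s)|\le e^{C\Lambda k}\,\Lambda k\prod_{a\ne b}\sum_{j\in J_a}\beta(j)\le e^{Ck/\alpha}. \tag{3.3}$$

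Consequently,
$$W(z)=\sum_{s\in\Omega}\Phi(s)\prod_a\frac{w_{s_a}}{w_{t_a}}z^{s_a-t_a}$$
is analytic in the unit disk, continuous on its closure, and bounded by $e^{Ck/\alpha}$. It satisfies $W(0)=1$.

*Upper bound on an arc.* Let $z=e^{i\theta}$ with $|\theta|\le\alpha/2$. The sum defining $W$ is unchanged if it is extended to $\Omega'$. Indeed, terms with $s_b<t_1$ vanish, and terms with $s_b\in J_a$, $a\ne b$, cancel under the exchange of $s_a$ and $s_b$.

As a function of $s_b$, the product $z^{s_b}\Phi(s)$ is $\alpha$-bandlimited. Summing over $s_b$ first and using (3.3) gives

$$\max_{|\theta|\le\alpha/2}|W(e^{i\theta})|\le e^{Ck/\alpha}\,[w]_\alpha/\|w\|_\infty. \tag{3.4}$$

*Lower bound on the arc.* Let $\delta=1-|z|>0$. For $s\in\Omega$, put $n=\sum_a(s_a-t_a)$. By the inequalities of Hölder and Young, the exponent in (3.2) is at most
$$Ck^{3/4}n^{1/4}\le\delta n/2+Ck\delta^{-1/3}.$$
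Since $|z|^n\le e^{-\delta n}$ and $\sum_{s\in\Omega}e^{-\delta n/2}\le(C/\delta)^k$, we get $\log|W(z)|\le Ck\delta^{-1/3}$.

On the circle $z(\vartheta)=(1+3e^{i\vartheta})/4$, $|\vartheta|\le\pi$, we have $\delta\ge c\vartheta^2$. Hence $\int\log^+|W(z(\vartheta))|\,d\vartheta\le Ck$. The Poisson kernel of this circle at the origin lies between $1/2$ and $2$. Because $\log|W|$ is subharmonic and vanishes at the origin, it follows that $\int\log^-|W(z(\vartheta))|\,d\vartheta\le Ck$ as well.

So there is a point $z_0=z(\vartheta)$ with $0<\vartheta<\alpha/4$ and $|W(z_0)|\ge e^{-Ck/\alpha}$. As $|z_0-1|\le\alpha/4$, the arc $|\theta|\le\alpha/2$ has harmonic measure at least $c$ at $z_0$ in the unit disk. The two-constants theorem and the bound $|W|\le e^{Ck/\alpha}$ show that the left side of (3.4) is at least $e^{-Ck/\alpha}$. $\square$

## 4. LOWER BOUNDS FOR ARBITRARY ENCODERS

In this section we assume that

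$$m\lambda\le c_0\log d \tag{4.1}$$

for a sufficiently small absolute constant $c_0$. In particular, $m,\lambda\le\log d$, and $d$ is as large as we need. We fix an alphabet $\mathbb A$ with at most $m$ elements and a subspace $V\subset B$ of codimension at most $2d^{1/4}$. We put $\ell=\lceil d^{1/4}\rceil$.

A unit vector spread over $M$ coordinates has entries of size about $M^{-1/2}$. We will find a value of $M$ for which the alphabet can convey almost no information at this amplitude.

### 4.1. Periodic sequences

**Definition 4.1.** The **scale** of a real number $a\ne0$ is $\lfloor\log|a|\rfloor$. For a periodic sequence $v$, we set $v_j^*=\sup_{n\in\mathbb Z}|v_{j+n}|/(1+|n|)$.

Bounding the square of the supremum by the sum of the squares shows that $\|v^*\|\le2\|v\|$.

**Lemma 4.2.** *Let $w,v$ be $N$-periodic, with $P_Bw=P_Bv$ and $w_j=0$ for $-\ell\le j<0$. Suppose that $t\ge0$, $w_t\ne0$ and*
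$$|w_j|\le|w_t|\max\Big\{1,\Big(\frac{\lambda+j}{\lambda+t}\Big)^2\Big\}\qquad(j\ge0).$$
*Let $k$ be the number of scales taken by the nonzero running maxima $\max_{0\le n\le j}|w_n|$, $0\le j\le t$. Then, with an absolute constant $C_1$,*
$$|w_t|\le e^{C_1\lambda k}(1+t/\lambda)\big(v_0^*+d^{-10}\|w\|_\infty\big).$$

*Proof.* The entire function $\omega_0(x)=(x-\sin x)/x^3$ has type one and is comparable to $(1+|x|)^{-2}$ on $\mathbb R$. Put $\omega(x)=\omega_0(x/(2\lambda+2t))$. Define $w'_j=\omega(j)w_j$ for $j\ge0$, and $w'_j=0$ otherwise.

Let $t_1,\dots,t_k$ be the indices at which the running maximum first takes each of its $k$ scales. Then $w'$ satisfies the hypotheses of Theorem 3.3 with an absolute constant $A$. This is because $\omega$ is comparable to one on $[0,t]$, while $|w'_j|\le C|w_t|$ for $j>t$. Thus $|w_t|\le e^{C\lambda k}[w']_{1/\lambda}$.

Fix a Schwartz function $\kappa$ of type at most one and integral one. Let $\chi$ be the convolution of $\lambda^{-1}\kappa(\cdot/\lambda)$ with the indicator of $[-\ell/2,\infty)$. Since $\ell/\lambda\ge d^{1/5}$, we have $|\chi-1|\le d^{-10}$ on $[0,\infty)$ and $|\chi|\le d^{-10}$ on $(-\infty,-\ell]$. Hence $\|w'-\omega\chi w\|_\infty\le d^{-10}\|w\|_\infty$.

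If $\varphi$ is $1/\lambda$-bandlimited, then $\omega\chi\varphi$ is $5/(2\lambda)$-bandlimited. It therefore annihilates $w-v$, whose frequencies lie outside $[-\pi/\lambda,\pi/\lambda]$. We conclude that
$$[w']_{1/\lambda}\le\|\omega\chi v\|_\infty+d^{-10}\|w\|_\infty\le C(\lambda+t)v_0^*+d^{-10}\|w\|_\infty.\qquad\square$$

### 4.2. Counting quantized sequences

Let $\mathcal S$ be the set of scales of the nonzero differences of elements of $\mathbb A$. A *gap* is the distance between two consecutive levels, and gaps are counted with multiplicity. Put
$$R=\Big\lfloor\frac{\log d}{1100\,m}\Big\rfloor.$$
By the choice of $c_0$, the ratio $R/\lambda$ exceeds any prescribed absolute constant.

**Lemma 4.3.** *We have $|\mathcal S|\le5m$. There is an integer $s_0$, with $\rho=e^{s_0}\in[d^{-1/3},d^{-1/4}]$, that has the following property. For every integer $r\ge0$, the interval $[s_0-r,s_0+r]$ contains at most $(2r+1)/(4R)$ elements of $\mathcal S$, and the scales of at most that many gaps.*

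*Proof.* If $s\in\mathcal S$, then the gaps smaller than $e^{s+1}$ have sum at least $e^s$. Summing over $s$ gives
$$|\mathcal S|\le\sum_{\text{gaps }\gamma}\gamma\sum_{s:\,e^{s+1}>\gamma}e^{-s}\le\frac{e^2}{e-1}\,m\le5m.$$

Place a unit mass at each element of $\mathcal S$ and at the scale of each gap. The total mass is at most $6m$. By the Vitali covering lemma, at most $3\cdot4R\cdot6m$ integers are centers of an integer interval with average mass greater than $1/(4R)$. This number is less than $(\log d)/12-1$, so one of the admissible integers $s_0$ remains. $\square$

Taking $r=R$ shows that no difference of levels has modulus in $[e^{-R}\rho,e^R\rho]$. The alphabet therefore splits into clusters of diameter less than $e^{-R}\rho$, at mutual distances greater than $e^R\rho$. Choose one level in each cluster. For $q\in\mathbb A^N$, let $\tilde q$ be obtained by replacing each entry with the chosen level of its cluster.

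Only the sequences in
$$\mathcal Q=\{q\in\mathbb A^N:\|P_Vq\|\le2\}$$
can be useful for approximating unit vectors. The next lemma disposes of very large levels and of the difference between $V$ and $B$.

**Lemma 4.4.** *The set $\mathcal Q$ can be split into at most $\exp(d^{1/3})$ classes such that the difference $w$ of any two members of a class satisfies*
$$w_j=0\quad(-\ell\le j<0),\qquad\|w\|_\infty\le d^3,\qquad\|P_Bw\|\le5.$$

*Proof.* First split $\mathcal Q$ according to the entries with $-\ell\le j<0$. For a nonzero difference $w$ within a class, apply Lemma 4.2 with $v=P_Bw$ and with $t\in[0,N)$ maximizing $|w_t|$. Here $k\le5m$, and $e^{5C_1m\lambda}(1+d)\le d^2/2$ by (4.1). It follows that $\|w\|_\infty\le d^2\|P_Bw\|$.

Suppose a class has diameter $D>0$ in the maximum norm. Its image under $P_B-P_V$ has Euclidean diameter at most $\sqrt ND$ and lies in a space of dimension at most $2d^{1/4}$. We can split the class into at most $d^{8d^{1/4}}$ parts whose images have diameter at most $d^{-3}D$. Within each part,
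$$\|P_Bw\|\le4+d^{-3}D,\qquad\|w\|_\infty\le4d^2+D/d.$$

If $D>d^3$, the diameter has strictly decreased. Diameters take at most $m^2$ values, so after $m^2$ rounds they are all at most $d^3$. One further round gives $\|P_Bw\|\le5$. The number of classes is at most $m^\ell d^{8(m^2+1)d^{1/4}}\le\exp(d^{1/3})$. $\square$

**Proposition 4.5.** *Let $M=\lceil\rho^{-2}\rceil$. As $q$ ranges over one class, the word $(\tilde q_0,\dots,\tilde q_{M-1})$ takes at most $\exp(Ce^{-R/4}M)$ values.*

*Proof.* Fix $q^\circ$ in the class. Put $v(q)=P_B(q-q^\circ)$ and $a_j(q)=v(q)_j^*/\rho$. Then

$$\sum_{j=0}^{M-1}a_j(q)^2\le100M. \tag{4.2}$$

Suppose that $q,q'$ belong to the class, that $\tilde q_n=\tilde q'_n$ for $0\le n<j$, and that $a_j(q),a_j(q')\le b$, where $b\ge1$. We claim that

$$|\tilde q_j-\tilde q'_j|\le9b^2\rho. \tag{4.3}$$

Let $w_n=\tilde q_{j+n}-\tilde q'_{j+n}$, and let $v$ be the same translate of $v(q)-v(q')+(\tilde q-q)-(\tilde q'-q')$. Then $w_n=0$ for $-\ell\le n<0$, we have $P_Bw=P_Bv$, and
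$$v_0^*+d^{-10}\|w\|_\infty\le2b\rho+2e^{-R}\rho+d^{-10}(d^3+1)\le3b\rho.$$

Assume that $|w_0|>9b^2\rho$. Choose $t\ge0$ to maximize $|w_t|/(\lambda+t)^2$, and put $X=|w_t|/\rho$. Then $X>9b^2$ and $(1+t/\lambda)^2\le X/(3b)$.

The scales of the running maxima up to $t$ belong to $\mathcal S\cap[s_0,s_0+\log X]$. By Lemma 4.3, their number $k$ is at most $(\log X)/R$. Since $R\ge4C_1\lambda$, Lemma 4.2 yields
$$X\le X^{1/4}\,(X/(3b))^{1/2}\,3b.$$
This says $X\le9b^2$, a contradiction. So (4.3) holds.

Set $b_*=e^{R/2}/3$. For $b=b_*$, the claim forces $\tilde q_j=\tilde q'_j$. For $b>b_*$, it confines the possible values of $\tilde q_j$ to an interval of length $9b^2\rho$. Between any two of these values lies a gap of size between $\rho$ and $9b^2\rho$. By Lemma 4.3, there are at most $1+\log(9b^2)\le b$ such values.

Give $q$ the labels $b_j=1$ if $a_j(q)\le b_*$, and $b_j=\lceil a_j(q)\rceil$ otherwise. Reading from left to right, we see that at most $\prod_jb_j$ words occur with a given sequence of labels. By (4.2), $\sum_j(b_j-1)\le\sigma M$, where $\sigma=100/b_*<1/2$. The total number of words is thus at most
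$$\sigma^{-\sigma M}\Big(\sum_{b\ge1}b\,\sigma^{b-1}\Big)^M=\sigma^{-\sigma M}(1-\sigma)^{-2M}\le\exp(C\sqrt\sigma M).\qquad\square$$

### 4.3. Estimates for the distortion

**Theorem 4.6.** *Assume (4.1). For every alphabet $\mathbb A$ with at most $m$ elements and every subspace $V\subset B$ of codimension at most $2d^{1/4}$, there is a unit vector $y\in V$ such that*
$$\|y-P_Vq\|\ge1-d^{-c_0/m}\qquad\text{for all }q\in\mathbb A^N.$$

*Proof.* We first construct a large space of vectors concentrated on $[0,M)$. Fix a real Schwartz function $\kappa$ of type at most one with $\kappa(0)=1$. Put $\psi=\kappa\operatorname{sinc}$ and $p=\lceil2\lambda\rceil$, and consider the sequences
$$j\longmapsto\sum_{M/3\le pn\le2M/3}c_n\,\psi(j/p-n).$$
Such a sequence equals $c_n$ at $j=pn$. Since $M\ge\sqrt d$, its $\ell^1$ norm outside $[0,M)$ is at most $d^{-6}\max|c_n|$.

Its $N$-periodization $y$ belongs to $B$, because $(\pi+1)/p<\pi/\lambda$. It satisfies $\|y\|\ge\frac12\max|c_n|$, and hence

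$$\sum_{j=M}^{N-1}|y_j|\le2d^{-6}\|y\|. \tag{4.4}$$

The periodizations that lie in $V$ form a space $Y$ with
$$\dim Y\ge M/(9\lambda)-1-2d^{1/4}\ge M/(10\lambda).$$

Form $\mathcal Q_0\subset\mathcal Q$ by choosing, in each class, one sequence for each word that occurs. By Lemma 4.4 and Proposition 4.5,
$$|\mathcal Q_0|\le\exp(d^{1/3}+Ce^{-R/4}M)\le\exp(Ce^{-R/4}M).$$
For a uniformly distributed unit vector $y\in Y$ and any fixed $z$, the probability that $\langle y,z\rangle>\tau\|z\|$ is at most $e^{-\tau^2\dim Y/2}$. A union bound provides a unit vector $y\in Y$ with
$$\langle y,q'\rangle=\langle y,P_Vq'\rangle\le C\sqrt\lambda\,e^{-R/8}\qquad(q'\in\mathcal Q_0).$$

Each $q\in\mathcal Q$ shares its class and its word with some $q'\in\mathcal Q_0$. By (4.4),
$$|\langle y,q-q'\rangle|\le2e^{-R}\rho\sqrt M+2d^{-3}\le4e^{-R}.$$
For small $c_0$, we obtain $\langle y,q\rangle\le e^{-R/10}\le d^{-c_0/m}$. The claim follows for $q\in\mathcal Q$ from $\|y-P_Vq\|\ge1-\langle y,q\rangle$. For $q\notin\mathcal Q$, the distance exceeds one. $\square$

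**Corollary 4.7.** *Assume (4.1).*

*(a) If $K\le d^{1/4}$, then $\mathcal D(G_N,m)\ge1-d^{-c_0/m}$.*

*(b) Let $\Psi:\mathbb R^N\to\mathbb R^d$ be linear, with $\operatorname{rank}(\Psi-\lambda^{-1}T^*)\le d^{1/4}$. For every alphabet $\mathbb A$ with at most $m$ elements, some unit vector has distance at least $1-d^{-c_0/m}$ from $\Psi(\mathbb A^N)$.*

*Proof.* For (a), apply Theorem 4.6 to $\lambda^{-1/2}\mathbb A$ and use (2.1). For (b), let $\mathcal H$ be the orthogonal complement of the range of $\Psi-\lambda^{-1}T^*$. After projection onto $\mathcal H$, the two reconstructions agree. Now argue as in (a), with $V=T\mathcal H$. $\square$

Under (4.1) we have $d^{-c_0/m}\le e^{-\lambda}<1/2$. Thus, for $K\le d^{1/4}$, error $1/2$ requires $m>c_0(\log d)/\lambda$. For fixed $K$ and $\lambda$, the logarithmic number of levels in Theorem 2.3 is therefore optimal.

*Example 4.8 (Sobolev duals).* Let $D$ be the $N\times N$ backward difference matrix. The Sobolev dual of order $r$ is $\Psi=(D^{-r}T)^\dagger D^{-r}$ [BLPY10]. Write $\mathcal P_n$ for the polynomial sequences of degree at most $n$.

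The summation operators $D^{-1}$ and $(D^*)^{-1}$ map $\operatorname{ran}T+\mathcal P_n$ into $\operatorname{ran}T+\mathcal P_{n+1}$. Hence $\operatorname{ran}\Psi^*\subset\operatorname{ran}T+\mathcal P_{2r}$. Since $\Psi T=I$, the projection of $\Psi^*$ onto $\operatorname{ran}T$ is $\lambda^{-1}T$. So $\Psi-\lambda^{-1}T^*$ has rank at most $2r+1$, and part (b) applies when $2r+1\le d^{1/4}$.

## 5. ENCODING WITH TERMINATED STATE VARIABLES

To match the lower bound, a fixed number of levels must serve a range of amplitudes of ratio $e^{c\lambda}$. We will divide the coefficients into blocks and choose a step size for each. The difficulty is that the state left by one block can be far larger than the step size of the next.

### 5.1. Encoding of sequences

We begin with a filter from [Gün03] and include the estimates we need.

**Lemma 5.1.** *Let $1\le r\le\lambda/110$ be an integer. For $0\le a<r$, put $n_a=1+12a^2$ and $c_a=\prod_{b\ne a}n_b/(n_b-n_a)$. Then $|c_a|\le3/n_a$ and $\sum_a|c_a|\le3/2$. The polynomial $\gamma(z)=1-\sum_ac_az^{n_a}$ satisfies $|\gamma(e^{i\theta})|\le e^{-r}$ for $|\theta|\le\pi/\lambda$.*

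*Proof.* Let $P=\prod_{b\ge1}(1+1/(12b^2))<1.15$. Then $|c_0|\le P$, and for $a\ge1$,
$$|c_a|\le\frac{2P}{n_a}\,\frac{((r-1)!)^2}{(r-1-a)!\,(r-1+a)!}\le\frac{2P}{n_a}.$$
Hence $\sum|c_a|\le P(1+\pi^2/36)<3/2$.

The number $\gamma(e^{i\theta})$ is the error at $0$ in the Lagrange interpolation of $x\mapsto e^{i\theta x}$ at the nodes $n_a$. Its modulus is at most $|\theta|^r\prod_an_a/r!\le(12r|\theta|)^r\le e^{-r}$. $\square$

The next lemma terminates the state. Its proof uses Gaussian smoothing modulo a lattice, in the spirit of [Ban93]. We also use Gaussian concentration [Led01]: if $\varphi$ is $1$-Lipschitz, $Z\sim N(0,\eta^2I)$, and $\mu$ is the median of $\varphi(Z)$, then $\mathbb P(\varphi(Z)\le\mu-t)\le\frac12e^{-t^2/(2\eta^2)}$ for $t>0$.

**Lemma 5.2.** *Let $\ell\ge1$, and let $h=(h_0,\dots,h_\ell)$ be real with $h_0=h_\ell=1$. Suppose that $L\ge3$ and $L\ge\ell^2\log L$. For each $y\in\mathbb R^L$ there are $q\in\mathbb Z^L$ and $u\in[-2,2]^{L-\ell}$ such that*
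$$\|y-q-h*u\|\le4\ell^{3/2}L^{-1/2}\log L.$$
*Here $h*u\in\mathbb R^L$ is the full, untruncated convolution.*

*Proof.* Put $\eta=\ell\sqrt{(\log L)/L}\in[L^{-1/2},1]$. Let $U\in\mathbb R^{L-\ell}$ and $U'\in\mathbb R^\ell$ have independent entries with density $(1-|x|)_+$. Modulo $\mathbb Z^L$, the law of $h*U+\eta(U',0)$ has Fourier coefficients
$$\hat p(n)=\prod_{j=1}^\ell\operatorname{sinc}^2(\eta n_j)\prod_{j=1}^{L-\ell}\operatorname{sinc}^2\Big(\sum_{a=0}^\ell h_an_{j+a}\Big),\qquad n\in\mathbb Z^L.$$
Summing over $n_L,n_{L-1},\dots,n_1$ in turn and using (3.1) gives $\sum_n\hat p(n)=\eta^{-\ell}$. Thus the law has a continuous periodic density $p\le\eta^{-\ell}\le L^{\ell/2}$. This density vanishes outside the closed set
$$\Sigma=\{q+h*u+\eta(u',0):\ q\in\mathbb Z^L,\ \|u\|_\infty,\|u'\|_\infty\le1\}.$$

Suppose that $\hat p(n)\ne0$ and that $n$ has $\ell$ consecutive zeros. Since $h_0=h_\ell=1$ and $\operatorname{sinc}$ vanishes at the nonzero integers, the neighboring entries are zero too. Hence $n=0$. Every nonzero $n$ with $\hat p(n)\ne0$ therefore satisfies $\|n\|^2\ge\lfloor L/\ell\rfloor\ge L/(2\ell)$.

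For $Z\sim N(0,\eta^2I)$ and any $x\in\mathbb R^L$, it follows that
$$\mathbb E\,p(x+Z)\ge1-\sum_{n\ne0}\hat p(n)e^{-2\pi^2\eta^2\|n\|^2}\ge1-L^{\ell/2}L^{-\pi^2\ell}\ge\tfrac12.$$
Consequently $\mathbb P(x+Z\in\Sigma)\ge\frac12L^{-\ell/2}$. By concentration, the median of $\operatorname{dist}(x+Z,\Sigma)$ is at most $\delta=\eta\sqrt{\ell\log L}$.

Averaging over $x$ shows that the closed $\delta$-neighborhood $\Sigma_\delta$ has measure at least $1/2$ in the torus $\mathbb R^L/\mathbb Z^L$. The torus is connected, so two closed subsets of measure at least $1/2$ must meet. Apply this to $\Sigma_\delta$ and $y+\Sigma_\delta$. We get $y\in\Sigma_\delta-\Sigma_\delta$, which gives the desired representation with error at most $2\delta+2\eta\sqrt\ell\le4\delta$. $\square$

### 5.2. Encoding of vectors

Let $\lambda_0$ be a sufficiently large absolute constant.

**Theorem 5.3.** *There is an absolute constant $C_2$ such that, if $\lambda_0\le\lambda\le110\log d$ and $m\lambda\ge C_2\log d$, then*
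$$\mathcal D(F_N,m)\le e^{-\lambda/500}.$$

*Proof.* By (2.1) and a rescaling of the alphabet, it suffices to make $\|P_B(y-q)\|$ this small for every $y\in\mathbb R^N$ with $\|y\|\le1$.

Take $\gamma$ from Lemma 5.1 with $r=\lfloor\lambda/110\rfloor$. Put $\ell=2\deg\gamma+1\le25r^2$, and let $h$ be the coefficient sequence of $\gamma(z)+z^\ell\gamma(1/z)$. Then $h_0=h_\ell=1$ and $\|h\|_1\le5$. The cyclic convolution satisfies $\|P_B(h*u)\|\le2e^{-r}\|u\|$.

Let $L=\lceil e^r\rceil\le d$, and divide $\{1,\dots,N\}$ into intervals $I$ with $L\le|I|<2L$. The available step sizes are $e^{-nr/4}$, for integers $0\le n\le\lceil2(\log N)/r\rceil$. Let $a_I$ be the smallest of them that is at least $\max_{j\in I}|y_j|$. The smallest available step size is at most $N^{-1/2}$, so
$$\sum_Ia_I^2\le e^{r/2}+1.$$

Apply Lemma 5.2 to $y|_I/a_I$. The residual has norm at most $Cr^4L^{-1/2}\le1$, so the resulting integers have modulus at most $12$. Multiply by $a_I$ and join the blocks, padding each state sequence with $\ell$ zeros. We obtain $y-q=h*u+w$, where
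$$\|u\|^2\le8L\sum_Ia_I^2,\qquad\|w\|^2\le Cr^8L^{-1}\sum_Ia_I^2.$$
Therefore $\|P_B(y-q)\|\le Cr^4e^{-r/4}\le e^{-\lambda/500}$.

Each entry of $q$ is an available step size times an integer in $[-12,12]$. This alphabet does not depend on $y$, and it has at most $C_2(\log d)/\lambda$ elements. $\square$

For larger redundancy, Güntürk's one-bit scheme suffices. We only have to estimate its boundary term.

**Proposition 5.4.** *If $\lambda\ge\max\{\lambda_0,110\log d\}$, then $\mathcal D(F_N,2)\le C\sqrt{(\log\lambda)/\lambda}$.*

*Proof.* Put $r=\lceil(\log N)/2\rceil$. Then $r\le\lambda/110$ and $12r^2\le N$. For $\|x\|\le1$, let $y=Tx/2$. With the coefficients of Lemma 5.1 and zero initial values, set
$$\tau_j=y_j+\sum_ac_au_{j-n_a},\qquad q_j=\operatorname{sign}\tau_j\in\{\pm1\},\qquad u_j=\tau_j-q_j\qquad(1\le j\le N).$$
By induction, $|\tau_j|\le2$ and $|u_j|\le1$.

The sequence $y-q$ agrees with the cyclic convolution $\gamma*u$, except at indices $j\le12r^2$. There the difference is at most $\sum_{n_a\ge j}3/n_a\le Cj^{-1/2}$. Hence
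$$\|P_B(y-q)\|\le e^{-r}\sqrt N+C\sqrt{\log(12r^2)}\le C\sqrt{\log\lambda}.$$
Now use (2.1) with the alphabet $\{\pm2\}$. $\square$

**Theorem 5.5.** *For all $N>d\ge2$, $m\ge2$ and $0\le K<d$,*
$$\mathcal D(G_N,m)\le C\Big(\frac{\log d}{m\lambda}\Big)^{1/4}.$$

*Proof.* It suffices to treat $\mathcal D=\mathcal D(F_N,m)$. Since $\mathcal D\le1$, we may assume $m\lambda\ge C_2\log d$. Then $\mathcal D\le C\lambda^{-1/3}$. This is trivial for $\lambda<\lambda_0$, and otherwise follows from Theorem 5.3 or Proposition 5.4. Multiplying the cube of this inequality by (2.2) gives $\mathcal D^4\le C(\log d)/(m\lambda)$. $\square$
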